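# Identification of Unobserved Choice Sets in Short Panels: What Exogeneity Buys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much shorter a panel can be when unobserved choice sets are independent of preferences. In the model of Aguiar and Kashaev, each decision maker keeps one latent choice set, her preferences are independent over time given that set, and every available alternative is chosen with positive probability. Suppose that at most $d\ge2$ sets are drawn from $Y\ge2$ alternatives. If preferences may depend on the set, exactly $\min\{Y+1,\max\{d,3\}\}$ periods are needed to identify every such model. If preferences have an arbitrary unknown distribution that does not depend on the set, and available alternatives are chosen with probability at least $\varepsilon$, then $O(\log^2 d\cdot\log(2/\varepsilon))$ periods suffice for every $Y$. Without the lower bound on choice probabilities, $O(\sqrt d)$ periods suffice. No rank or genericity condition is imposed. For $Y\ge d\ge3$ and $\varepsilon=d^{-3}$, exogeneity thus lowers the required panel length from $d$ to a number between $\log_2 d$ and $O(\log^3 d)$.

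## 1. Introduction

This paper studies how many choices per decision maker (DM) are needed to recover the distribution of unobserved choice sets, and how that number depends on whether the sets are independent of preferences. We work in the nonparametric panel model of Aguiar and Kashaev (2021). A DM draws a choice set once and chooses from it repeatedly, with preferences that are independent over time given the set. Every available alternative has a positive choice probability.

Aguiar and Kashaev identify this model under a linear independence condition. They verify the condition when there are at least $2Y+1$ periods, where $Y$ is the number of alternatives, and when the sets are nested or each has an exclusive alternative. They deliberately let preferences depend on the choice set, and their sufficient conditions gain nothing from ruling this out. It is therefore natural to ask whether the generality has a cost. We show that the cost in panel length can be almost exponential.

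First, we find the exact panel length needed when the dependence is unrestricted. If there are at most $d\ge2$ latent sets and $Y\ge2$, it is $\min\{Y+1,\max\{d,3\}\}$. With many alternatives, sparsity alone requires one period per choice set.

Our main result concerns *exogenous* choice sets, which are independent of preferences. The distribution of preferences remains unknown and unrestricted, and it may change over time. If available alternatives are chosen with probability at least $\varepsilon$, then $O(\log^2 d\cdot\log(2/\varepsilon))$ periods identify every model with at most $d$ sets. One factor of $\log d$ disappears if the distribution of preferences is constant over time. Without the bound $\varepsilon$, we show that $O(\sqrt d)$ periods suffice. In each case, the linear independence condition follows from random utility maximization and does not have to be assumed.

Formally, exogeneity lets us evaluate all choice sets at the same draws of preferences. These draws sort the sets into groups that are ordered by revealed preference, which makes certain determinants block triangular. We follow the determinants as the number of draws is repeatedly halved and obtain a lower bound on the rank of the matrix of choice histories.

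Apart from Aguiar and Kashaev (2021), the closest work concerns finite mixtures with repeated observations. Vandermeulen and Scott (2019) show that $2d-1$ conditionally i.i.d. observations are necessary and sufficient for $d$ arbitrary components. Vandermeulen and Saitenmacher (2022) lower this number to $(2d-1)/(k-1)$ when every $k$ components are linearly independent. This gives no improvement here, since the choice distributions from $\{1\}$, $\{2\}$, and $\{1,2\}$ are always dependent. Allman et al. (2009) obtain logarithmic bounds for generic mixtures, whereas our bounds hold at every parameter value in the stated classes. Mao and Wu (2020) identify mixtures of permutations from logarithmically many pairwise comparisons. In their problem the ranking is the persistent type and the menus are known. In ours the menu is persistent and the rankings are redrawn and never seen.

Within the literature on latent choice sets that follows Manski (1977), Crawford et al. (2021) and Chib and Shimizu (2025) use panels with logit preferences. The latter rely on a panel longer than $2Y$ to identify their parameters. Barseghyan et al. (2021) allow choice sets to depend on preferences and obtain partial identification.

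Our proofs borrow several tools. Grouping sets by their best elements under common random orders is the min-hash construction of Broder (1997). Obtaining rank information from the size of determinants on clusters of points is in the spirit of Bombieri and Pila (1989). We also use the tensor uniqueness results of Kruskal (1977) and Lovitz and Petrov (2021), and an argument of Petridis (2012) in the linear form developed by Lecouvey (2014).

The model is described in Section 2 and the results are in Section 3. Section 4 concludes, and Appendix A contains the proofs.

## 2. Model

### 2.1. Choice Sets and Preferences

Let $\mathcal Y=\{1,\dots,Y\}$. A DM draws a nonempty set $\mathbf D\subseteq\mathcal Y$. In each period $t=1,\dots,T$, she chooses its best element $\mathbf y_t$ according to a random strict order $\succ_t$ on $\mathcal Y$. The analyst knows the distribution $\mathrm P$ of $(\mathbf y_1,\dots,\mathbf y_T)$. Everything may be read as conditional on observed covariates, which we suppress.

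Let $\mathcal D$ be the support of $\mathbf D$, let $m(D)=\mathbb P(\mathbf D=D)$, and let $F_t(y\mid D)=\mathbb P(\mathbf y_t=y\mid \mathbf D=D)$. The first two assumptions come from Aguiar and Kashaev (2021).

**Assumption 1** (Conditional Independence). Given $\mathbf D$, the orders $\succ_1,\dots,\succ_T$ are mutually independent.

**Assumption 2** (Full Support). $F_t(y\mid D)>0$ for all $t$, $D\in\mathcal D$, and $y\in D$.

**Assumption 3** (Sparsity). $|\mathcal D|\le d$.

The members of $\mathcal D$ are unknown, and we do not restrict how they overlap. Under Assumption 1,
$$
\mathrm P(y_1,\dots,y_T)=\sum_{D\in\mathcal D}m(D)\prod_{t=1}^T F_t(y_t\mid D).
$$
A *model* consists of $\mathcal D$, $m$, and the distributions $F_t(\cdot\mid D)$ for $D\in\mathcal D$. A class of models is *identified* if distinct models in the class generate distinct $\mathrm P$. Since preferences may depend on the set, any distributions $F_t(\cdot\mid D)$ with support $D$ can arise.

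### 2.2. Exogenous Choice Sets

**Assumption 4** (Exogeneity). For every $t$, the conditional distribution $\mu_t$ of $\succ_t$ given $\mathbf D=D$ does not depend on $D$.

The distributions $\mu_t$ are unknown and need not themselves be identified. We call preferences *stationary* if $\mu_t$ does not depend on $t$.

**Example 1.** Suppose that the utility of brand $y$ in period $t$ is $\alpha_{y,t}+\boldsymbol\xi_{y,t}$. The shocks are independent over time, are arbitrarily correlated across brands, and produce no ties. If the available brands are determined by distribution decisions unrelated to the shocks, Assumption 4 holds. It typically fails if consumers select into stores that carry the brands they like.

Some results use a quantitative version of Assumption 2. Aguiar and Kashaev impose the same condition in estimation.

**Assumption 5** (Probability Floor). For some $\varepsilon\in(0,1]$, $F_t(y\mid D)\ge\varepsilon$ for all $t$, $D\in\mathcal D$, and $y\in D$.

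## 3. Identification

We first determine the required panel length without exogeneity and then show how exogeneity changes it.

### 3.1. Identification without Exogeneity

**Theorem 1.** *Let $Y\ge2$ and $d\ge2$. The class of models satisfying Assumptions 1–3 is identified if and only if*
$$
T\ge\min\{Y+1,\max\{d,3\}\}.
$$
*For smaller $T$, identification fails even among models in which $F_t$ does not depend on $t$ and Assumption 5 holds with $\varepsilon=d^{-3}$.*

Theorem 1 replaces the sufficient length $2Y+1$ by $Y+1$. It also shows that the distinct supports of the mixture components cut the general bound $2d-1$ roughly in half, and no further. The next example shows why.

**Example 2** (Circle). Let $Y=2d$, let $D_k=\mathcal Y\setminus\{k\}$, and let
$$
F_t(y\mid D_k)=\frac{1-\cos(\pi(y-k)/d)}{2d}.
$$
The probability of any history is a trigonometric polynomial of degree at most $T$ in $\pi k/d$. If $T<d$, its average over even $k$ equals its average over odd $k$. Two populations with no choice set in common then generate the same data.

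For large $d$, Example 2 is far from exogenous. Under a common order, the choices from $D_k$ and $D_l$ differ only if $k$ or $l$ is ranked first. That event would have probability at most $F_t(k\mid D_l)+F_t(l\mid D_k)\le2/d$. In the example, however, DMs who lack distant alternatives have very different choice distributions.

### 3.2. Identification with Exogenous Choice Sets

We can now state our main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $Y$ and all $d\ge2$, the following classes are identified.*

1. *Models satisfying Assumptions 1–5 with a given $\varepsilon$, if $T\ge C\log^2 d\cdot\log(2/\varepsilon)$.*
2. *Models satisfying Assumptions 1–5 with a given $\varepsilon$ and stationary preferences, if $T\ge C\log d\cdot\log(2/\varepsilon)$.*
3. *Models satisfying Assumptions 1–4, if $T\ge2\lceil\sqrt{8d}\,\rceil+1$.*

The floor enters only through its logarithm. This matters because a set with $s$ alternatives forces $\varepsilon\le1/s$. The constant in our proof is large, so Theorem 1 remains the better bound for small $d$.

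Logarithmic growth in $d$ cannot be avoided.

**Proposition 1.** *Let $d\ge2$, $k=\lfloor\log_2d\rfloor+1$, and $Y\ge k+1$. If $T<k$, the class of models satisfying Assumptions 1–5 with $\varepsilon=1/(k+1)$ is not identified, even when preferences are known to be uniformly distributed over all orders.*

Combining the three results gives the comparison that motivates the paper.

**Corollary 1.** *Let $Y\ge d\ge3$ and $\varepsilon=d^{-3}$. Under Assumptions 1–3 and 5, the shortest panel that identifies the class has exactly $d$ periods. If Assumption 4 is added, it has more than $\log_2d$ and at most $O(\log^3d)$ periods. With stationary preferences the upper bound is $O(\log^2d)$.*

### 3.3. Linear Independence and Exogeneity

For a block $\mathcal T^*$ of periods, let $G(\cdot\mid D,\mathcal T^*)=\bigotimes_{t\in\mathcal T^*}F_t(\cdot\mid D)$ be the distribution of the choices in that block. The identifying condition of Aguiar and Kashaev requires these distributions to be linearly independent across $D\in\mathcal D$. We show that it holds automatically for short blocks. Define
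$$
L=\lceil740\log_2d\cdot\log_2(2/\varepsilon)\rceil,\qquad J=\lfloor2L\log_2d\rfloor+1 .
$$

**Proposition 2.** *Let $d\ge2$, suppose that Assumptions 1–4 hold, and let $|\mathcal T^*|=K$. The distributions $\{G(\cdot\mid D,\mathcal T^*)\}_{D\in\mathcal D}$ are linearly independent in each of the following cases.*

1. *Assumption 5 holds and $K\ge2J$.*
2. *Assumption 5 holds, preferences are stationary, and $K\ge2L$.*
3. *$K\ge\sqrt{8d}$.*

The first two cases rest on a rank bound. Fix a distribution $\mu$ over orders, and let $f_D\in\mathbb R^Y$ be the resulting choice distribution from $D$. For a family $\mathcal S$ of distinct sets, let
$$
h_{\mathcal S}(k)=\dim\operatorname{span}\{f_D^{\otimes k}:D\in\mathcal S\},\qquad h_{\mathcal S}(0)=1 .
$$
Logarithms without a subscript are natural.

**Proposition 3.** *Let $|\mathcal S|=n\ge2$, and suppose that $f_D(y)\ge\varepsilon$ for all $y\in D\in\mathcal S$. Let $I$ be the smallest positive integer with $2^I\ge2\varepsilon^{-1}\log n$. Then*
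$$
\sum_{k\ge0}\bigl(n-h_{\mathcal S}(k)\bigr)\le185\,I\,n\log_2n .
$$

To see the idea, draw $\ell$ orders from $\mu$ and group together the sets that produce the same $\ell$ choices. If one set contains the choices made from another, its own choices are weakly better in every draw. The groups are therefore ordered, and the matrix of history probabilities is block triangular. Sets in the same group also tend to have choice distributions within about $(\log n)/\ell$ of each other.

About $\varepsilon^{-1}\log n$ draws separate all the sets. Using that many periods would give a bound of the same order. Instead, we use the draws only to compare determinants at successive resolutions. Each halving of $\ell$ has a small cost, and there are only $I$ halvings.

## 4. Conclusion

In the panel model of Aguiar and Kashaev, allowing preferences to depend on choice sets can be expensive. With many alternatives and $d\ge3$ latent sets, guaranteeing identification takes $d$ periods. Under exogeneity, polylogarithmically many periods suffice when the probability floor is an inverse power of $d$, and $O(\sqrt d)$ periods suffice without a floor.

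We have not determined the exact length under exogeneity. In particular, we do not know whether a polylogarithmic bound holds with no dependence on $\varepsilon$. Our results concern identification from population distributions and make no claim about sample sizes.

## Appendix A. Proofs

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. A *circuit* is a minimal linearly dependent collection. The *Kruskal rank* of a collection is the largest $k$ such that every $k$ of its members are linearly independent. We use two known results.

**Fact 1** (Kruskal, 1977). Suppose that the collections $\{a_i\}$, $\{b_i\}$, and $\{c_i\}$, each of size $n$, have Kruskal ranks summing to at least $2n+2$. Then, up to the order of its terms, $\sum_i a_i\otimes b_i\otimes c_i$ has no other representation as a sum of at most $n$ product tensors.

**Fact 2** (Lovitz and Petrov, 2021, Corollary 10, applied to a circuit). Suppose that $n\ge2$ nonzero product tensors with $K\ge2$ factors form a circuit, and that their $t$-th factors span a space of dimension $r_t$. Then $n\ge2+\sum_t(r_t-1)$.

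### A.1. Proof of Theorem 1

**Sufficiency.** Suppose that two distinct models generate the same $\mathrm P$.

*Step 1.* Subtracting the two mixtures gives a nontrivial linear relation among distinct product distributions. Among the nontrivial relations whose nonzero coefficients appear in this one with the same sign, take one of minimal support. Its support is a circuit. Otherwise, adding a suitable multiple of a relation with smaller support would remove a term without reversing any sign.

The coefficients sum to zero. After rescaling, the positive and negative parts are therefore two models, each with at most $d$ sets. They generate the same distribution and have no product distribution in common. We work with these two models.

*Step 2.* Call a nonempty $W\subseteq D$ a *witness* for a set $D$ of either model if $|W|<T$ and no other set of either model contains $W$. We claim that no witness exists.

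Suppose that one does, and fix $t$. Fill the other $T-1$ periods with elements of $W$, using each at least once. As a function of $y_t$, the probability of this history is a positive multiple of $F_t(\cdot\mid D)$ in a model that contains $D$. It is zero in a model that does not. Hence both models contain $D$, with the same $F_t(\cdot\mid D)$ for every $t$. This contradicts Step 1.

*Step 3.* If $T\ge Y+1$, any set that is maximal under inclusion among the sets of the two models is its own witness, a contradiction.

Now let $T\ge\max\{d,3\}$. The circuit has at most $2d\le2T$ members, so Fact 2 gives $r_t\le2$ for some $t$. If $r_t=1$, all the sets coincide and any singleton subset is a witness.

If $r_t=2$, the period-$t$ distributions lie on a line. This line meets the simplex in a segment whose endpoints have incomparable supports $A$ and $B$. Every set in the two models is then $A$, $B$, or $A\cup B$. Take $a\in A\setminus B$ and $b\in B\setminus A$. If $A\cup B$ occurs, $\{a,b\}$ is a witness for it. Otherwise $\{a\}$ or $\{b\}$ is a witness. Each case is a contradiction.

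**Necessity.** It suffices to construct two models with time-invariant $F_t$ and different $m$ that agree for $T=\min\{Y,\max\{d-1,2\}\}$. They then agree for all shorter panels.

Let $d=2$, so that $T=2$. In the first model, the probability of choosing alternative 2 is $0$ or $2/3$, with weights $1/4$ and $3/4$. In the second it is $1/3$ or $1$, with weights $3/4$ and $1/4$. Both have mean $1/2$ and second moment $1/3$, so the distributions of two choices agree. The families of sets are $\{\{1\},\{1,2\}\}$ and $\{\{1,2\},\{2\}\}$, and the floor is $1/3$.

Let $d\ge3$ and put $q=T+1$, so that $3\le q\le d$ and $q-1\le Y$. Put $\alpha=\pi/(2q)$ and $\theta_k=2\alpha k$ for $k=0,\dots,2q-1$. Define
$$
\phi_y(\theta)=\cos\alpha-\cos\bigl(\theta-(4y+1)\alpha\bigr),\qquad y=0,\dots,q-1 .
$$
Then $\phi_y(\theta_k)=0$ when $\lfloor k/2\rfloor=y$. For every other $k$,
$$
\phi_y(\theta_k)\ge\cos\alpha-\cos3\alpha=2\sin\alpha\sin2\alpha\ge4/q^2 .
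$$
Let $H=\sum_{y=1}^{q-1}\phi_y=q\cos\alpha-\phi_0$, and note that $H\le2q$. Type $k$ has the set $\{1,\dots,q-1\}\setminus\{\lfloor k/2\rfloor\}$ and the choice probabilities $\phi_y(\theta_k)/H(\theta_k)$. The positive ones are at least $2/q^3\ge d^{-3}$.

Use the even types in one model and the odd types in the other, with weights proportional to $H(\theta_k)^T$. Each model has $q$ distinct sets. Every trigonometric polynomial $p$ of degree less than $q$ satisfies $\sum_k(-1)^kp(\theta_k)=0$. Taking $p=H^T$ shows that the normalizing constants agree. Taking $p=\prod_t\phi_{y_t}$ shows that the history probabilities agree.

Finally, $\phi_0(\theta_2)\ne\phi_0(\theta_3)$ because $0<3\alpha<5\alpha<\pi$. The two models thus give different weights to $\{2,\dots,q-1\}$. ∎

### A.2. Proof of Proposition 1

Consider the sets $B\cup\{k+1\}$ with $B\subseteq\{1,\dots,k\}$, and uniform choice from each. Put those with $|B|$ even in one model and those with $|B|$ odd in the other, with weights proportional to $(|B|+1)^T$. Each model has $2^{k-1}\le d$ sets.

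A history of length $T<k$ omits some element of $\{1,\dots,k\}$. Pairing sets that differ only in that element gives
$$
\sum_B(-1)^{|B|}\prod_t\mathbf 1\{y_t\in B\cup\{k+1\}\}=0 .
$$
Summing over histories shows that the normalizing constants agree. Hence the two models generate the same $\mathrm P$. ∎

### A.3. Proof of Proposition 3

For a finite word $w=(w_1,\dots,w_j)$ over $\mathcal Y$ and $v\in\mathbb R^Y$, write $|w|=j$ and $v^w=\prod_iv(w_i)$. The empty word gives $1$. Since the coordinates of $f_D$ sum to one, $h_{\mathcal S}(k)$ is the dimension of the space of functions $D\mapsto p(f_D)$ on $\mathcal S$, where $p$ ranges over polynomials of degree at most $k$.

Let $\rho(D,D')$ be the probability that an order drawn from $\mu$ selects different elements of $D$ and $D'$. Then $\|f_D-f_{D'}\|\le2\rho(D,D')$. For distinct members of $\mathcal S$ we have $\rho(D,D')\ge\varepsilon$, since one of them has an alternative that the other lacks.

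*Step 1: Volumes.* Let $A$ be a matrix with countably many rows and $s$ absolutely summable columns. Define $\operatorname{vol}(A)$ as the sum of the absolute values of its $s\times s$ minors. It has the following properties.

- **(a)** $\operatorname{vol}([A\ A'])\le\operatorname{vol}(A)\operatorname{vol}(A')$, by Laplace expansion. In particular, the volume is at most the product of the column norms.
- **(b)** If every column of $B$ has norm at most $b$, then $\operatorname{vol}(BA)\le b^s\operatorname{vol}(A)$. This follows from (a) and the Cauchy–Binet formula.
- **(c)** $\operatorname{vol}(AQ)=|\det Q|\operatorname{vol}(A)$ for every $s\times s$ matrix $Q$.
- **(d)** If $A$ has rank $s$, there is an invertible $Q$ such that the columns of $AQ$ have norm one and $\operatorname{vol}(AQ)\ge s^{-s}$.

To prove (d), maximize $|\det Q|$ subject to the normalization. By Cramer's rule, the coordinate functionals of the resulting basis of the column space have norm at most one. Extend them to $\ell_1$ by the Hahn–Banach theorem. This gives a matrix $B$ with $s$ rows and entries in $[-1,1]$ such that $BAQ$ is the identity. Now apply (b).

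For a nonempty $\mathcal C\subseteq\mathcal S$, a probability vector $o$, and $\tau>0$, define
$$
A_{o,\tau}(\mathcal C)=\left[\frac{\tau^{|w|}}{|w|!}(f_D-o)^w\right]_{w,\ D\in\mathcal C},
\qquad
V(\mathcal C;o,\tau)=\operatorname{vol}A_{o,\tau}(\mathcal C).
$$
The rows are indexed by all finite words. Each column has norm at most $e^{2\tau}$. The matrix has full column rank because the points $f_D$ are distinct. Thus $0<V<\infty$.

As a function of $\tau$, $V$ is a power series with nonnegative coefficients. Hence $\log V$ is nondecreasing and convex in $\log\tau$.

A nonzero minor of $A_{o,\tau}(\mathcal S)$ uses at most $h_{\mathcal S}(k)$ words of length at most $k$. The total length of its words is therefore at least $\sum_k(n-h_{\mathcal S}(k))$. It follows that
$$
\log V(\mathcal S;o,2\tau)-\log V(\mathcal S;o,\tau)\ge\log2\cdot\sum_{k\ge0}\bigl(n-h_{\mathcal S}(k)\bigr).\tag{1}
$$
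It remains to bound the left side for one choice of $o$ and $\tau$.

*Step 2: Changing the center.* Let $\delta=\|o-o'\|$. Expanding $f_D-o'=(f_D-o)+(o-o')$ gives $A_{o',\tau}=BA_{o,\tau}$. The column of $B$ indexed by a word of length $i$ has norm at most
$$
\frac{i!}{\tau^i}\sum_{j\ge i}\frac{\tau^j}{j!}\binom ji\delta^{j-i}=e^{\tau\delta}.
$$
By (b) and symmetry,
$$
\bigl|\log V(\mathcal C;o,\tau)-\log V(\mathcal C;o',\tau)\bigr|\le\tau\,|\mathcal C|\,\|o-o'\|.\tag{2}
$$

*Step 3: Splitting a family by common draws.* Fix $\mathcal C\subseteq\mathcal S$ of size $s$ and draw $\ell$ independent orders from $\mu$. Let $w(D)$ be the word of choices from $D$. It equals $w$ with probability $f_D^w$. Let $\Pi$ partition $\mathcal C$ according to $w(D)$, and write $w_{\mathcal B}$ for the word of a cell $\mathcal B$.

We claim that, for every event $\mathcal E$ of probability at least $1/2$,
$$
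\mathbb E\Bigl[\sum_{\mathcal B\in\Pi}\log V(\mathcal B;o,\tau)\Bigm|\mathcal E\Bigr]\le\log V(\mathcal C;o,\tau+\ell)+s\log(2s^2).\tag{3}
$$

Write $A_\tau=A_{o,\tau}(\mathcal C)$ and $X_w=\operatorname{diag}(f_D^w)_{D\in\mathcal C}$. For $c\in\mathbb R^{\mathcal C}$, let
$$
N_j(c)=\sum_{|u|=j}\Bigl|\sum_Dc_D(f_D-o)^u\Bigr|,
$$
so that $\|A_\tau c\|=\sum_j\tau^jN_j(c)/j!$. Since $f_D(y)=o(y)+(f_D-o)(y)$ and $o$ is a probability vector,
$$
\sum_yN_j(X_yc)\le N_j(c)+N_{j+1}(c).
$$
Together with $\tau^j+j\tau^{j-1}\le(\tau+1)^j$, this gives $\sum_y\|A_\tau X_yc\|\le\|A_{\tau+1}c\|$. Iterating,
$$
\sum_{|w|=\ell}\|A_\tau X_wc\|\le\|A_{\tau+\ell}\,c\|.\tag{4}
$$

Let $g_{\mathcal B}>0$ be the geometric mean of $f_D^{w_{\mathcal B}}$ over $D\in\mathcal B$. Form a matrix $M$ by stacking the blocks $g_{\mathcal B}^{-1}A_\tau X_{w_{\mathcal B}}$ for $\mathcal B\in\Pi$.

Block $\mathcal B$ can be nonzero in column $D$ only if $D$ contains every letter of $w_{\mathcal B}$. In that case, each letter of $w(D)$ is weakly preferred to the corresponding letter of $w_{\mathcal B}$ under the corresponding order. So $M$ is block triangular when the cells are arranged lexicographically by the drawn orders. This is where exogeneity is used.

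Sum over those minors that take $|\mathcal B|$ rows from each block $\mathcal B$. The factors $f_D^{w_{\mathcal B}}$ cancel against $g_{\mathcal B}^{-|\mathcal B|}$, and we obtain
$$
\operatorname{vol}(M)\ge\prod_{\mathcal B\in\Pi}V(\mathcal B;o,\tau).\tag{5}
$$

By the inequality of arithmetic and geometric means, $g_{\mathcal B}^{-1}\le\sum_{D\in\mathcal B}1/f_D^{w_{\mathcal B}}$. Hence
$$
\|Mc\|\le\sum_{D\in\mathcal C}\frac{\|A_\tau X_{w(D)}c\|}{f_D^{w(D)}} .
$$
By (4), each term has expectation at most $\|A_{\tau+\ell}c\|$. Therefore $\mathbb E[\|Mc\|\mid\mathcal E]\le2s\|A_{\tau+\ell}c\|$.

Choose $Q$ as in (d) for the nonrandom matrix $A_{\tau+\ell}$. By (a), (c), and Jensen's inequality,
$$
\log|\det Q|+\mathbb E[\log\operatorname{vol}(M)\mid\mathcal E]\le s\log(2s).
$$
By (c) and (d), $\log|\det Q|+\log V(\mathcal C;o,\tau+\ell)\ge-s\log s$. These two inequalities and (5) prove (3).

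*Step 4: The cells are small.* Define the spread of a family by
$$
r(\mathcal B)=\frac1{|\mathcal B|}\sum_{D,D'\in\mathcal B}\rho(D,D').
$$
Let $\mathcal B(D)$ be the cell of $\Pi$ containing $D$. A set $D'\in\mathcal C$ belongs to it with probability $(1-\rho(D,D'))^\ell\le e^{-\ell\rho(D,D')}$. Thus
$$
\mathbb E\sum_{D'\in\mathcal B(D)}e^{\ell\rho(D,D')}\le s .
$$
Apply Jensen's inequality first within the cell and then to the expectation. This gives
$$
\mathbb E\Bigl[\log|\mathcal B(D)|+\frac{\ell}{|\mathcal B(D)|}\sum_{D'\in\mathcal B(D)}\rho(D,D')\Bigr]\le\log s .
$$
Summing over $D$,
$$
\ell\,\mathbb E\sum_{\mathcal B\in\Pi}r(\mathcal B)\le s\log s-\mathbb E\sum_{\mathcal B\in\Pi}|\mathcal B|\log|\mathcal B|.\tag{6}
$$

*Step 5: Comparing a family with its cells.* Let $o_{\mathcal B}$ be the average of $f_D$ over $\mathcal B$, and put $v(\mathcal B,\tau)=\log V(\mathcal B;o_{\mathcal B},\tau)$. For a singleton, $v=0$. By convexity of the norm,
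$$
\sum_{\mathcal B\in\Pi}|\mathcal B|\,\|o_{\mathcal B}-o_{\mathcal C}\|\le\sum_{D\in\mathcal C}\|f_D-o_{\mathcal C}\|\le2r(\mathcal C).
$$
Property (a) and inequality (2) now give, for every realization of $\Pi$,
$$
v(\mathcal C,2\tau)\le\sum_{\mathcal B\in\Pi}v(\mathcal B,2\tau)+4\tau r(\mathcal C).
$$
For $\tau>\ell$, inequalities (2) and (3) give
$$
v(\mathcal C,\tau)\ge\mathbb E\Bigl[\sum_{\mathcal B\in\Pi}v(\mathcal B,\tau-\ell)\Bigm|\mathcal E\Bigr]-2\tau r(\mathcal C)-s\log(2n^2).
$$

Take $\tau=2I\ell$ and write $\Delta(\mathcal B,\tau)=v(\mathcal B,2\tau)-v(\mathcal B,\tau)\ge0$. Convexity in $\log\tau$ implies
$$
v(\mathcal B,2\tau)-v(\mathcal B,\tau-\ell)\le\beta\,\Delta(\mathcal B,2\tau),
\qquad
\beta=1+\log_2\frac{2I}{2I-1}.
$$
Consequently,
$$
\Delta(\mathcal C,\tau)\le\beta\,\mathbb E\Bigl[\sum_{\mathcal B\in\Pi}\Delta(\mathcal B,2\tau)\Bigm|\mathcal E\Bigr]+6\tau r(\mathcal C)+s\log(2n^2).\tag{7}
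$$

*Step 6: Iteration.* Let $\Pi_0=\{\mathcal S\}$. For $i=1,\dots,I$, draw $2^i$ fresh orders and use them to split every cell of $\Pi_{i-1}$, obtaining $\Pi_i$.

At the last stage, condition on the event that the last $2^I$ orders alone give all $n$ sets different words. This event is independent of the earlier stages, and its complement has probability at most $\binom n2e^{-\varepsilon2^I}\le1/2$. Thus $\Pi_I$ consists of singletons.

Put $\tau_i=2I\cdot2^{i+1}$ and
$$
\sigma_i=\mathbb E\sum_{\mathcal C\in\Pi_i}\Delta(\mathcal C,\tau_i),
\qquad
R_i=\mathbb E\sum_{\mathcal C\in\Pi_i}r(\mathcal C).
$$
Then $\sigma_I=0$. Applying (7) with $\ell=2^{i+1}$ gives
$$
\sigma_i\le\beta\sigma_{i+1}+24I\,2^iR_i+n\log(2n^2),\qquad0\le i<I .
$$
We have $R_0\le n$. The bounds (6) for stages $1,\dots,I-1$ telescope, so $\sum_{i=0}^{I-1}2^iR_i\le n+n\log n$. Also,
$$
\beta^{I-1}\le\exp\frac{I-1}{(2I-1)\log2}<3 .
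$$
Since $n\ge2$,
$$
\sigma_0\le3In\bigl[24(1+\log n)+\log(2n^2)\bigr]\le185\,In\log n .
$$
Combining this with (1) completes the proof. ∎

### A.4. Proof of Proposition 2

Linear independence is preserved when periods are added, since they can be summed out. It therefore suffices to consider the smallest $K$ in each case.

For a nonempty $\mathcal S\subseteq\mathcal D$, let $U_t\subseteq\mathbb R^{\mathcal S}$ be spanned by the functions $D\mapsto F_t(y\mid D)$, $y\in\mathcal Y$. It contains the constants. A product of subspaces means the span of the pointwise products of their elements. The rank of a block of periods on $\mathcal S$ is the dimension of the product of the corresponding $U_t$.

We use the following observation twice.

> $(*)$ If each of two disjoint blocks has rank greater than $|\mathcal S|/2$ on every nonempty $\mathcal S\subseteq\mathcal D$, then linear independence holds for their union.

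Indeed, suppose that a nontrivial relation has coefficients $c_D$ and support $\mathcal S$. The bilinear form $\sum_{D\in\mathcal S}c_Da(D)b(D)$ is nondegenerate on $\mathbb R^{\mathcal S}$. The relation makes the spaces of the two blocks orthogonal under this form, so their dimensions sum to at most $|\mathcal S|$.

**Case 2.** By $(*)$, it suffices to show that $h_{\mathcal S}(L)>n/2$ whenever $|\mathcal S|=n\le d$. This is clear for $n=1$.

If $\log n>1/\varepsilon$, every set has at most $1/\varepsilon<L$ elements. For each set, take a history of length $L$ that uses exactly its elements. When the sets are ordered by size, these histories give a triangular matrix with positive diagonal, as in Proposition 1 of Aguiar and Kashaev (2021). Hence $h_{\mathcal S}(L)=n$.

Otherwise, the integer in Proposition 3 satisfies $2^I<4\varepsilon^{-1}\log n\le4/\varepsilon^2$, so $I\le2\log_2(2/\varepsilon)$. Since $h_{\mathcal S}$ is nondecreasing,
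$$
(L+1)\bigl(n-h_{\mathcal S}(L)\bigr)\le370\,n\log_2d\cdot\log_2(2/\varepsilon)\le Ln/2 .
$$
This gives the claim.

**Case 1.** Applying Case 2 to each $\mu_t$ separately shows that $U_t^{2L}=\mathbb R^{\mathcal S}$ for all $t$ and $\mathcal S$. By $(*)$, it suffices to show that any $J$ periods have rank greater than $|\mathcal S|/2$. We use induction on $|\mathcal S|$.

Label the periods $1,\dots,J$. Put $W_t=U_1\cdots U_t$, and let $W_0$ be the constants. These spaces increase with $t$, from dimension $1$ to dimension at most $d$. So some $t$ satisfies
$$
\dim(W_{t-1}U_t)\le d^{1/J}\dim W_{t-1}.
$$
Write $U=U_t$. Choose a nonzero subspace $Z\subseteq W_{t-1}$ that minimizes $\theta=\dim(ZU)/\dim Z$. Then $\theta\le d^{1/J}$.

We claim that $\dim(ZUE)\le\theta\dim(ZE)$ for every subspace $E\subseteq\mathbb R^{\mathcal S}$. The argument is that of Petridis (2012). Take a basis $e_1,e_2,\dots$ of $E$, let $E_i$ be the span of its first $i$ elements, and put
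$$
Z_i=\{z\in Z:e_iz\in ZE_{i-1}\}.
$$
Then $\dim(ZE_i)-\dim(ZE_{i-1})=\dim Z-\dim Z_i$. Moreover, $e_iZ_iU\subseteq ZUE_{i-1}$. By the minimality of $\theta$,
$$
\dim(ZUE_i)-\dim(ZUE_{i-1})\le\dim(ZU)-\dim(Z_iU)\le\theta(\dim Z-\dim Z_i).
$$
Summing over $i$ proves the claim.

Applying the claim with $E=U^j$ for $j=0,\dots,2L-1$ gives
$$
\dim(ZU^{2L})\le d^{2L/J}\dim Z<2\dim Z .
$$
Let $\mathcal S'$ be the union of the supports of the elements of $Z$. Since $U^{2L}=\mathbb R^{\mathcal S}$, the left side equals $|\mathcal S'|$. Thus $W_J$ contains a subspace of dimension greater than $|\mathcal S'|/2$ that vanishes outside $\mathcal S'$.

If $\mathcal S'=\mathcal S$, we are done. Otherwise, by induction, the restriction of $W_J$ to $\mathcal S\setminus\mathcal S'$ has dimension greater than $|\mathcal S\setminus\mathcal S'|/2$. The kernel of this restriction contains $Z$, so $\dim W_J>|\mathcal S|/2$.

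**Case 3.** We show by induction on $K$ that a family whose $K$-period distributions are dependent has more than $K^2/8$ members. This is clear for $K=1$. For $K\ge2$, we may assume that the distributions form a circuit. Call the family $\mathcal S$ and its size $n$.

Let $\bar D$ be the union of its members. Let $b\ge1$ be the largest number of members that lack a given alternative of $\bar D$. Fixing the last choice at an alternative that attains $b$ gives a nontrivial relation for $K-1$ periods on the $n-b$ sets that contain it. Hence
$$
n>(K-1)^2/8+b .\tag{8}
$$

To bound $b$, fix $t$. Write $f_D=F_t(\cdot\mid D)$, and let $z$ be the choice distribution from $\bar D$ under $\mu_t$. Put $a_D=\sum_{y\in\bar D\setminus D}z(y)$. Exogeneity gives $f_D(y)\ge z(y)$ for $y\in D$, so $\|z-f_D\|=2a_D$. In particular, $a_D=0$ for at most one $D$.

On the sets with $a_D>0$, define the square matrix
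$$
M_{D,D'}=\frac1{a_D}\sum_{y\in\bar D\setminus D'}\bigl(z(y)-f_D(y)\bigr).
$$
Its diagonal entries equal one, and its absolute row sums are at most $2b$. So its trace is at least $n-1$ and its eigenvalues have modulus at most $2b$. It follows that $\operatorname{rank}M\ge(n-1)/(2b)$.

Let $r_t=\dim\operatorname{span}\{f_D:D\in\mathcal S\}$. The vectors $z-f_D$ lie in the span of $z$ and the $f_D$, and their coordinates sum to zero. They therefore span at most $r_t$ dimensions, and $r_t\ge(n-1)/(2b)$.

Distinct supports also give $r_t\ge2$. Fact 2 now yields $K\le n-2$ and
$$
\frac{K(n-1)}{2b}\le\sum_tr_t\le n-2+K<2(n-1).
$$
Thus $b>K/4$, and (8) gives $n>K^2/8$. If $K\ge\sqrt{8d}$, no family of at most $d$ sets is dependent. ∎

### A.5. Proof of Theorem 2 and Corollary 1

Let $K$ be the smallest integer allowed in the corresponding case of Proposition 2, and let $T\ge2K+1$. Suppose that two models in the class generate the same $\mathrm P$. Let $n$ be the larger of their numbers of sets. If $n=1$, the models coincide.

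Otherwise, take a model with $n$ sets and split the periods into two blocks of length $K$ and a nonempty remainder. By Proposition 2, the first two blocks have Kruskal rank $n$. The third has Kruskal rank at least $2$, because the supports are distinct.

By Fact 1, the two models have the same terms $m(D)\bigotimes_tF_t(\cdot\mid D)$. The total mass of a term gives $m(D)$, its normalized marginals give $F_t(\cdot\mid D)$, and their support gives $D$. Substituting the values of $K$ proves Theorem 2.

For Corollary 1, the first statement is Theorem 1. The upper bounds follow from Theorem 2 with $\varepsilon=d^{-3}$. The lower bound follows from Proposition 1, since $\lfloor\log_2d\rfloor+2\le d\le Y$ for $d\ge3$. ∎
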